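# Dimension and Curvature Determine the Approximability of Partial Wasserstein Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial Wasserstein covering* adds $K$ points to a development dataset so as to reduce its partial Wasserstein divergence from an application dataset as much as possible. The greedy algorithm achieves the ratio $1-1/e$ for every ground cost. We determine the best possible ratio in every dimension, for every smooth cost satisfying the standard twist and convexity assumptions of optimal transport. On the line, the problem is solvable in polynomial time. In dimension three or more, $1-1/e$ is optimal unless P = NP. In the plane, the answer is decided by the *Ma–Trudinger–Wang condition*, the curvature condition that governs the continuity of optimal transport maps. If it holds, local search is a polynomial-time approximation scheme. If it fails at a single point, $1-1/e$ is again optimal. For example, the planar cost $\|x-y\|^p$ admits an approximation scheme exactly when $p\in\{1,2\}$, and squared distance admits one on the sphere but not on the hyperbolic plane.

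## 1 Introduction

A dataset used to develop a system often underrepresents patterns that occur after deployment. Kawano, Koide and Otaki [1] introduced partial Wasserstein covering (PWC) to find such patterns with a small number of examples. They proved that the problem is NP-hard and that its objective is monotone and submodular, which gives the ratio $1-1/e$.

Both proofs treat the transport cost as an arbitrary matrix, whereas optimal transport is chosen because it reflects the geometry of the data. In their planar experiments, moreover, the selected sets were optimal or nearly so. This raises our question: for which geometries can one guarantee more than submodularity provides?

We answer this question completely under the standard assumptions on the cost. The answer involves the weak Ma–Trudinger–Wang (MTW) condition [2, 3], an inequality on fourth derivatives of the cost. This condition is necessary for the continuity of optimal maps [4], and it is sufficient under suitable hypotheses on the domains and densities [5]. To our knowledge, it has not previously appeared as the boundary between two levels of approximability.

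The paper makes the following contributions.

- We show that, unless P = NP, the approximation threshold of PWC is always either $1$ or $1-1/e$, and we determine which (Theorem 1).
- We prove an exchange theorem for planar MTW costs. The difference between any two selections is described, without loss, by a planar graph, although the two transport plans may cross arbitrarily often (Theorem 2).
- We deduce a polynomial-time approximation scheme (PTAS). With $K$ points, the same algorithm also matches the smallest divergence attainable with $(1-\varepsilon)K$ points (Theorem 3).
- We show that every violation of the MTW condition, suitably magnified, becomes one fixed quartic cost, and that this cost encodes every instance of maximum coverage (Theorem 4).

Section 2 recalls the problem and the results that we use. Section 3 states and proves the classification. Section 4 discusses earlier work, Section 5 treats concrete costs, and Section 6 concludes.

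## 2 Preliminaries

This section fixes notation and recalls PWC, the MTW condition, and two combinatorial tools.

**Notations.** We write $[\![n]\!]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\delta_z$ for the unit mass at $z$. A function $\psi$ on an interval or on $\{0,\dots,L\}$ is *quasi-convex* if $\psi(t)\le\max\{\psi(s),\psi(u)\}$ whenever $s\le t\le u$. A maximum of quasi-convex functions is quasi-convex. A quasi-convex sequence is nonincreasing up to a minimizer and nondecreasing after it.

**Partial Wasserstein covering.** Fix open sets $U,V\subseteq\mathbb R^d$ and a cost $c:U\times V\to\mathbb R$. An instance consists of finite multisets $\mathcal D_{\rm app}\subset U$ and $\mathcal D_{\rm dev},\mathcal D_{\rm cand}\subset V$ of rational points, and a budget $K$. Their sizes satisfy $N_{\rm app}\ge N_{\rm dev}$ and $N_{\rm cand}\ge K$. We call the members of $\mathcal D_{\rm app}$ *clients*, and those of $\mathcal D_{\rm dev}$ and $\mathcal D_{\rm cand}$ *sites*.

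Each client has mass $1/N_{\rm app}$ and each site has capacity $1/N_{\rm dev}$. For $S\subseteq\mathcal D_{\rm cand}$, let $\mathcal{PW}(S)$ be the minimum cost of transporting all client mass to $S\cup\mathcal D_{\rm dev}$ within the capacities. PWC is the problem

$$\mathrm{OPT}=\max_{|S|\le K}\phi(S),\qquad \phi(S)=\mathcal{PW}(\emptyset)-\mathcal{PW}(S).$$

The function $\phi$ is monotone and submodular [1, Theorem 1]. That theorem is stated for $c=\|x-y\|^2$, but its proof applies to every cost matrix. The greedy algorithm therefore has ratio $1-1/e$ [7].

We may split the clients into $M=N_{\rm app}N_{\rm dev}$ equal *units*, of which each site can hold $N_{\rm app}$. By integrality of network flows, some optimal plan sends every unit to a single site.

**Costs and the MTW condition.** We use the setting of [5], with smooth costs. We call $c$ *standard* if the following hold.

- The sets $U,V$ are bounded, and $c$ is smooth near $\overline U\times\overline V$.
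- For each fixed value of the other variable, the maps $y\mapsto\nabla_xc(x,y)$ on $\overline V$ and $x\mapsto\nabla_yc(x,y)$ on $\overline U$ are diffeomorphisms onto their ranges.
- These maps send $V$ and $U$, respectively, to convex sets.

A point $(x,y)$ is *nondegenerate* if $c$ is smooth near it and $\nabla^2_{xy}c(x,y)$ is invertible. At such a point, each vector $\eta$ determines a curve $y_s$ through $y$ by $\nabla_xc(x,y_s)=\nabla_xc(x,y)-s\eta$. The *MTW condition* at $(x,y)$ is

$$\frac{d^2}{ds^2}\Big|_{s=0}\ \xi^\top\nabla^2_{xx}c(x,y_s)\,\xi\ \le\ 0\qquad\text{for all }\xi\perp\eta.\tag{1}$$

We use *Loeper's maximum principle* ([4, 6]; see [5, Theorem 3.3]). Suppose that $c$ is standard and satisfies (1) everywhere. If $t\mapsto\nabla_xc(x,\gamma(t))$ is affine, then for every $x'\in U$ the function

$$t\mapsto c(x,\gamma(t))-c(x',\gamma(t))\tag{2}$$

is quasi-convex.

**Model of computation.** The cost is fixed, and we assume that it can be evaluated at rational points to $k$ bits in polynomial time. If its values cannot be computed exactly, our algorithmic guarantees hold up to an additive $2^{-k}$, in time polynomial in $k$. Our hardness proofs have inverse-polynomial gaps, so they tolerate this error.

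**Planar divisions.** We use Frederickson's theorem [8] in the following form. There is a constant $C\ge1$ such that, for all integers $K\ge r\ge C$, every planar graph with $n\le2K$ vertices has vertex sets $W_1,\dots,W_q$ satisfying

$$1\le q\le CK/r,\qquad |W_i|\le r,\qquad \textstyle\sum_i|W_i|\le n+CK/\sqrt r,\tag{3}$$

with every vertex and every edge contained in some $W_i$.

**Maximum coverage.** Given $G_1,\dots,G_m\subseteq[\![n]\!]$, let $\mathrm{cov}(S)=|\bigcup_{j\in S}G_j|$. For every $\varepsilon>0$, it is NP-hard to approximate $\max_{|S|\le K}\mathrm{cov}(S)$ within $1-1/e+\varepsilon$ [9]. It is also NP-hard to approximate the smallest cover of $[\![n]\!]$ within any constant factor [10].

## 3 Approximability of partial Wasserstein covering

### 3.1 Formulation

Our main result is the following classification.

**Theorem 1.** *Let $c$ be a standard cost in dimension $d$.*

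1. *If $d=1$, PWC is solvable in polynomial time.*
2. *If $d=2$ and the MTW condition holds on $U\times V$, PWC has a PTAS.*
3. *In every other case, it is NP-hard to approximate PWC within $1-1/e+\varepsilon$, for every $\varepsilon>0$.*

We prove parts 2 and 3 under weaker hypotheses, so that they also cover costs with singularities. For part 2, we isolate the conclusion of Loeper's principle.

A cost with $V\subseteq\mathbb R^2$ is *unimodal* if each $c(x,\cdot)$ is locally Lipschitz and the following holds. For every $x\in U$ and distinct $y,y'\in V$, there is a path $\gamma$ in $V$ from $y$ to $y'$ such that (2) is quasi-convex for all $x'\in U$. The path must be a concatenation of finitely many injective $C^2$ arcs with nonvanishing derivative.

A standard planar MTW cost is unimodal. Indeed, we may take for $\gamma$ the preimage of a segment under $\nabla_xc(x,\cdot)$. For the quadratic cost, $\gamma$ is simply the segment from $y$ to $y'$, and (2) is affine.

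### 3.2 Planar exchange property of the PWC problem

The next theorem splits the improvement from one selection to another among swaps that are evaluated separately.

**Theorem 2.** *Let $c$ be unimodal and let $S,O\subseteq\mathcal D_{\rm cand}$. There is a planar bipartite graph $H$ with sides $S\setminus O$ and $O\setminus S$ that has the following property. Suppose that $q\ge1$, that $A_1,\dots,A_q\subseteq S\setminus O$ are disjoint, that $B_1\cup\dots\cup B_q=O\setminus S$, and that each $B_i$ contains all neighbors of $A_i$. Then*

$$\sum_{i=1}^q\Big[\phi\big((S\setminus A_i)\cup B_i\big)-\phi(S)\Big]\ \ge\ \phi(O)-\phi(S).\tag{4}$$

The graph does not contain the development sites, however much mass is rerouted through them.

To prove Theorem 2, we draw a path for each unit from its site under $S$ to its site under $O$, and we reconnect the paths where they cross. A reconnected path consists of pieces belonging to different clients, so it does not describe a transport plan. Our key lemma shows that a plan of no greater cost nevertheless exists.

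For units at $x_1,\dots,x_M$, let $\mathcal W(\nu)$ be the optimal cost of transporting $\sum_a\delta_{x_a}$ to a measure $\nu$ of mass $M$.

**Lemma 1.** *For each $a\in[\![M]\!]$, let $z_{a,0},\dots,z_{a,L_a}\in V$. Suppose that, for all $a,a'$, the sequence $k\mapsto c(x_a,z_{a,k})-c(x_{a'},z_{a,k})$ is termwise within $\rho$ of a quasi-convex sequence. Let $F$ be any set of pairs $(a,k)$ with $1\le k\le L_a$ such that*

$$\nu=\sum_a\delta_{z_{a,0}}+\sum_{(a,k)\in F}\big(\delta_{z_{a,k}}-\delta_{z_{a,k-1}}\big)$$

*is nonnegative. Put $w(F)=\sum_{(a,k)\in F}\big[c(x_a,z_{a,k})-c(x_a,z_{a,k-1})\big]$. Then*

$$\mathcal W(\nu)\ \le\ \sum_ac(x_a,z_{a,0})+w(F)+2\rho\sum_a(L_a+1).$$

**Proof of Lemma 1.** By linear programming duality, there are numbers $f_a$ such that $\mathcal W(\nu)=\sum_af_a+\int g\,d\nu$, where

$$g(z)=\min_{a'}\big[c(x_{a'},z)-f_{a'}\big]$$

is the $C$-transform of $f$. This formula defines $g$ on all of $V$, including points that carry no mass. Set

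$$\psi_a(k)=c(x_a,z_{a,k})-f_a-g(z_{a,k})=\max_{a'}\big[c(x_a,z_{a,k})-c(x_{a'},z_{a,k})+f_{a'}-f_a\big].$$

Then $\psi_a\ge0$, and $\psi_a$ is within $\rho$ of a quasi-convex sequence $\chi_a$. Expanding $\int g\,d\nu$ gives

$$\sum_ac(x_a,z_{a,0})+w(F)-\mathcal W(\nu)=\sum_a\Big[\psi_a(0)+\sum_{k:(a,k)\in F}\big(\psi_a(k)-\psi_a(k-1)\big)\Big].$$

The negative increments of $\chi_a$ sum to $\min\chi_a-\chi_a(0)$. Hence $\chi_a(0)$ plus any subset of its increments is at least $\min\chi_a\ge-\rho$. Replacing $\chi_a$ by $\psi_a$ changes this expression by at most $(2L_a+1)\rho$. Each bracket is therefore at least $-2\rho(L_a+1)$. ∎

The second lemma is the familiar noncrossing decomposition of a planar flow.

**Lemma 2.** *The arcs of a planar directed multigraph can be partitioned into closed and open walks with the following properties. A vertex whose out-degree minus in-degree is $D$ starts $\max\{D,0\}$ open walks and ends $\max\{-D,0\}$ of them. The graph that joins the two ends of each open walk is planar.*

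**Proof of Lemma 2.** Fix a plane drawing. If a vertex has both entering and leaving arcs, then an entering end and a leaving end are consecutive in its cyclic order. Join these two ends and detach them from the vertex. If this closes a curve, remove the curve and record it as a closed walk.

This operation keeps the drawing plane, preserves every degree difference, and decreases the number of arcs. When it no longer applies, the remaining arcs are the required open walks. ∎

**Proof of Theorem 2.** Fix optimal assignments of the $M$ units for $S$ and for $O$. Let $u_j$ and $u'_j$ be the respective loads of site $j$. For each unit $a$, let $\gamma_a$ be the path provided by unimodality for $x_a$, from the location of its site under $S$ to that of its site under $O$. If these locations coincide, let $\gamma_a$ be constant.

*Drawing the paths.* For a large integer $N$, replace each $C^2$ arc by its linear interpolation with $N$ equal parameter steps. Constants below may depend on the instance, but not on $N$.

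At every parameter value, the interpolation is within $O(N^{-2})$ of the arc. In particular, it stays in a fixed compact subset of $V$. Each arc is bi-Lipschitz, so each interpolating segment has length $\Theta(1/N)$ and meets only $O(1)$ segments in total.

Cut the segments at all site locations, all segment endpoints, and all isolated intersection points of two segments. Any two resulting pieces coincide or have disjoint interiors. The path of unit $a$ becomes a sequence $z_{a,0},\dots,z_{a,L_a}$ with $L_a=O(N)$. By unimodality and the Lipschitz property, Lemma 1 applies with $\rho=O(N^{-2})$. Its error term is $O(1/N)$.

*Constructing the graph.* Regard each step $(a,k)$ as an arc from $z_{a,k-1}$ to $z_{a,k}$. These arcs form a planar multigraph. For each site $j$, add a pendant vertex $j$, with $u_j$ arcs from it to its location and $u'_j$ arcs back. The multigraph remains planar. Vertex $j$ has degree difference $u_j-u'_j$, and every other vertex is balanced.

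Apply Lemma 2. Every open walk runs from a site to a site. Let $H$ join $s\in S\setminus O$ to $o\in O\setminus S$ whenever a walk runs from $s$ to $o$. Then $H$ is planar.

*Distributing the walks.* Given the sets $A_i,B_i$, assign an index to each walk. An open walk starting in $A_i$ receives index $i$. Any other open walk ending at some $o\in O\setminus S$ receives an index $i$ with $o\in B_i$. All remaining walks receive index 1.

Let $u^i_j$ be $u_j$, plus the number of open walks of index $i$ ending at $j$, minus the number starting at $j$. By Lemma 2, $u^i_j$ lies between $u_j$ and $u'_j$. It is therefore nonnegative and respects the capacity of $j$. It vanishes in each of the following cases.

- If $j\in A_i$, then $u'_j=0$, and all $u_j$ walks from $j$ have index $i$.
- If $j\in(O\setminus S)\setminus B_i$, then $u_j=0$. No walk of index $i$ ends at $j$, because $B_i$ contains the neighbors of $A_i$.
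- If $j$ is a candidate outside $S\cup O$, then $u_j=u'_j=0$.

Thus $u^i$ is a feasible load vector for $S_i=(S\setminus A_i)\cup B_i$.

Let $F_i$ be the set of steps $(a,k)$ on walks of index $i$. By telescoping along the walks, the measure $\nu$ associated with $F_i$ is the one with site loads $u^i$. Lemma 1 gives

$$M\,\mathcal{PW}(S_i)\le M\,\mathcal{PW}(S)+w(F_i)+O(1/N).$$

The sets $F_i$ partition the steps, so $\sum_iw(F_i)=M\big(\mathcal{PW}(O)-\mathcal{PW}(S)\big)$. Summing over $i$ proves (4) up to an error $O(q/N)$. There are finitely many possible graphs $H$, so one of them occurs for infinitely many $N$. That graph satisfies (4) exactly. ∎

### 3.3 Algorithm

The algorithm is best-improvement local search. Each round solves $N_{\rm cand}^{O(\ell)}$ transport problems.

> **Algorithm 1** (local search for PWC)
>
> **Input:** $\mathcal D_{\rm app},\mathcal D_{\rm dev},\mathcal D_{\rm cand}$, budget $K$, swap size $\ell$, number of rounds $T$.
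>
> 1. Choose any $S\subseteq\mathcal D_{\rm cand}$ with $|S|=K$.
> 2. Repeat $T$ times: replace $S$ by a maximizer of $\phi(S')$ subject to $|S'|=K$ and $|S'\setminus S|\le\ell$.
> 3. Return $S$.

**Theorem 3.** *Let $c$ be unimodal and let $0<\varepsilon<1/3$. For some $\ell=O(\varepsilon^{-3})$, the output of Algorithm 1 satisfies*

$$\phi(S)\ge(1-e^{-T/K})\,\phi(O)\qquad\text{whenever }|O|\le(1-\varepsilon)K.\tag{5}$$

*In particular, $T=\lceil K\ln(1/\varepsilon)\rceil$ rounds give $\phi(S)\ge(1-3\varepsilon)\mathrm{OPT}$. For a rational cost matrix, polynomially many rounds give $\mathcal{PW}(S)\le\mathcal{PW}(O)$ for all $O$ as in (5).*

The proof combines Theorem 2 with the grouping argument of Chaplick, De, Ravsky and Spoerhase [11].

**Proof of Theorem 3.** Put $r=\lceil4C^2/\varepsilon^2\rceil$, $g=\lceil8C/\varepsilon\rceil$ and $\ell=2gr$. If $K\le\ell$, the first round finds an optimum. Assume that $K>\ell$, and consider a current set $S$ with $\phi(S)<\phi(O)$.

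Apply (3) to the graph $H$ of Theorem 2. Let $A_i$ consist of the members of $S\setminus O$ that lie in $W_i$ and in no other part, and let $B_i=W_i\cap(O\setminus S)$. These sets satisfy the hypotheses of Theorem 2. The numbers $d_i=|B_i|-|A_i|$ satisfy $|d_i|\le r$ and

$$\sum_id_i\le|O|-|S|+CK/\sqrt r\le-\varepsilon K/2.$$

Their mean $\bar d$ is therefore at most $-\varepsilon r/(2C)$.

The numbers $d_i-\bar d$ sum to zero and have absolute value at most $2r$. Order them so that all partial sums lie in $[-2r,2r]$. To do so, append a nonpositive term when the current sum is nonnegative, and a positive term otherwise. Every run of at least $g$ consecutive indices then has $\sum d_i\le4r+g\bar d\le0$.

Split the indices into runs with lengths in $[g,2g)$. If $q<g$, use a single run, whose sum is also negative. Merge the pairs $(A_i,B_i)$ within each run. We obtain at most $K$ pairs $(A,B)$ that satisfy the hypotheses of Theorem 2 and have $|B|\le|A|\le\ell$.

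By (4), one of these swaps improves $\phi$ by at least $(\phi(O)-\phi(S))/K$. Putting back members of $A$ restores the size $K$ without decreasing $\phi$. Each round thus reduces a positive gap $\phi(O)-\phi(S)$ to at most $1-1/K$ times its value. Since $\phi(S)$ never decreases, (5) follows.

By submodularity, an optimal $K$-set has a subset $O$ of size $\lfloor(1-\varepsilon)K\rfloor\ge(1-2\varepsilon)K$ with $\phi(O)\ge(1-2\varepsilon)\mathrm{OPT}$. This proves the second claim.

Finally, if the costs have common denominator $Q$, all values of $\phi$ are multiples of $1/(MQ)$. The last claim follows once $e^{-T/K}\mathrm{OPT}<1/(MQ)$. ∎

### 3.4 Hardness of the PWC problem

The lower bound needs only a local hypothesis.

**Theorem 4.** *Let $c$ have a nondegenerate point. Suppose that $d\ge3$, or that $d=2$ and (1) fails at this point. Then, for every $\varepsilon>0$, it is NP-hard to approximate PWC within $1-1/e+\varepsilon$. For every constant $C'\ge1$, it is also NP-hard to find $S$ with $|S|\le C'K$ and $\phi(S)\ge\mathrm{OPT}$.*

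We first encode maximum coverage using the polynomial

$$b_0(x,y)=x_1y_1+x_2y_2-x_1^2y_2^2,\qquad x,y\in\mathbb R^2,$$

and then find $b_0$ inside $c$. The encoding is a grid of chains along which clients can be shifted at no cost. The quartic term allows two chains to cross without a free connection between them.

**Lemma 3.** *Given $G_1,\dots,G_m\subseteq[\![n]\!]$, one can construct in polynomial time planar datasets with one candidate for each set, together with integers $h\le\Gamma=\mathrm{poly}(n+m)$, such that the following hold.*

- *All coordinates are multiples of $1/2$ in $[-\Gamma,\Gamma]$, and every site $y$ has an integer coordinate $y_2\le h$.*
- *Each site with $y_2=h$, called a top site, comes with a number $\theta_y\in[-\Gamma,\Gamma]$.*
- *For every choice of numbers $\theta_y\le-\Gamma$ at the other sites, the cost matrix $\theta_y-b_0(x,y)$ gives $\phi(S)=\mathrm{cov}(S)/(2N_{\rm app})$ for all $S$.*

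**Proof of Lemma 3.** We give each client a label $(t,\sigma)$ and each site a label $(\tau,s)$. All four entries are integers, and $\sigma,\tau$ are even. Coordinates are assigned afterwards.

*Sites.* Element $i$ has the column $\tau=2i$ and the row $s=4i$. Set $G_j$ has the column $\tau=2(n+j)$. Put $h=4n+3$. In every column $\tau$, create a *column site* $(\tau,s)$ for each odd $s\in[3,h]$, and a *row site* $(\tau,4i)$ for each $i\in[\![n]\!]$. The top sites of the set columns are the candidates. All other sites form $\mathcal D_{\rm dev}$.

*Clients.* Each development site is the *home* of $n$ clients, labeled as follows.

| Home | Clients |
|---|---|
| row site $(\tau,4i)$ | $n$ copies of $(\tau+1,4i)$ |
| column site $(\tau,s)$, $s<h$, in a set column | $n$ copies of $(\tau,s+1)$ |
| column site $(\tau,s)$, $s<h$, in an element column | $n$ copies of $(\tau,s-1)$ |
| top site $(2i,h)$ of an element column | one $(2i,h-1)$, and $n-1$ copies of $(2i,h+1)$ |

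Thus $N_{\rm app}=nN_{\rm dev}$, and every site can hold exactly $n$ clients.

*Reduced costs.* For each column $\tau$ and element $i$, put

$$E_{\tau,i}=\begin{cases}0&\text{if }\tau=2i,\\ 1&\text{if }\tau=2(n+j)\text{ and }i\in G_j,\\ 1/2&\text{otherwise.}\end{cases}$$

For odd $s$, let $E(\tau,s)=E_{\tau,i}$ if $s=4i\pm1$ with $i\in[\![n]\!]$, and let $E(\tau,s)=0$ otherwise. For even $s$, let $E(\tau,s)=0$.

For a client $(t,\sigma)$ with $t$ even, let $L_{t,\sigma}$ be the affine function that agrees with $E(t,\cdot)$ at $\sigma-1$ and $\sigma+1$. For $t$ odd, let $L_{t,\sigma}=0$. Write $\pi(k)\in\{0,1\}$ for the parity of $k$. For a client and a site, define

$$R_0=(t^2+1)\big[(s-\sigma)^2-\pi(s)\big]+\big[(t-\tau)^2-\pi(t)\big]+\pi(s)(t-\tau)^2,$$

$$R=R_0+L_{t,\sigma}(s)-E(\tau,s).$$

Because $\sigma$ and $\tau$ are even, all three terms of $R_0$ are nonnegative. If $k=|s-\sigma|\ge2$, then $R_0\ge2k$ and $L_{t,\sigma}(s)\ge-k/2$, so $R\ge2$. If $|s-\sigma|\le1$ and $|t-\tau|\ge2$, then $R_0\ge4$ and $L_{t,\sigma}(s)\ge0$, so $R\ge3$.

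In the remaining case, $|s-\sigma|\le1$ and $|t-\tau|\le1$. Here $R_0=\pi(s)\pi(t)$, and

$$R=\begin{cases}0&\text{if exactly one of }t,s\text{ is odd},\\ E_{\tau,i}&\text{if both are even, where }\sigma=4i,\\ 1-E_{\tau,i}&\text{if both are odd, where }\sigma=4i.\end{cases}\tag{6}$$

In particular, $R$ is always zero or at least $1/2$, and it is zero between a client and its home.

*Coordinates.* When $R_0$ is expanded, the two terms $\pm\pi(s)t^2$ cancel:

$$R_0=t^2s^2+\big\{(t^2+1)(\sigma^2-2\sigma s)+t^2-\pi(t)\big\}+\big\{s^2-\pi(s)+(1+\pi(s))(\tau^2-2\tau t)\big\}.$$

The first brace and $L_{t,\sigma}(s)$ are affine in $s$, with coefficients determined by the client. The second brace and $E(\tau,s)$ are affine in $t$, with coefficients determined by the site. Hence

$$R=t^2s^2+(f_x-\beta_xs)+(g_y-\alpha_yt)$$

for polynomially bounded multiples $f_x,\beta_x,g_y,\alpha_y$ of $1/2$. Place the client at $x=(t,\beta_x)$ and the site at $y=(\alpha_y,s)$. Then $R=f_x+g_y-b_0(x,y)$.

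Let $\Gamma$ bound all coordinates and all $|g_y|+1$. Write $\theta_y=g_y+\omega_y$. We prescribe $\omega_y=1/2$ at the top of each element column and $\omega_y=0$ at the candidates. At all other sites, $\theta_y\le-\Gamma$ implies $\omega_y\le0$. Terms that depend only on the client cancel in $\phi$, so we may take the cost to be $R+\omega_y$.

*The objective.* When $S=\emptyset$, every site is full. Since $R\ge0$, sending every client home is optimal.

For general $S$, take an optimal integral assignment. For each client that moves, draw an arc from its home to its new site. Decompose the arcs into cycles and paths, where each path runs from a site that loses load to one that gains load. Only selected candidates can gain load.

Count each client with weight one. A cycle has nonpositive saving, and a path starting at $y$ saves $\omega_y-\sum R$. A positive saving therefore requires a path that starts at some $(2i,h)$ and has $R=0$ on every arc. Such a path saves exactly $1/2$.

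By (6), the moves with $R=0$ are the following.

- From a column site of element $i$, a client can move one step down. From $(2i,4i+1)$, it can also enter row $i$.
- From a site in row $i$, a client can move one step right. It can also enter a neighboring column site of a set that contains $i$.
- From a column site of a set, a client can only move one step up.

These moves lead from $(2i,h)$ to precisely the candidates whose sets contain $i$. Moreover, only one client whose home is $(2i,h)$ has such a move. The total saving is thus at most $\mathrm{cov}(S)/2$.

Conversely, choose one such simple path for every covered element. There are at most $n$ paths, and each intermediate site is the home of $n$ identical clients. The paths can therefore use distinct clients, and no candidate receives more than $n$. The saving $\mathrm{cov}(S)/2$ is attained. ∎

**Lemma 4.** *Let $c$ be as in Theorem 4. Given the data of Lemma 3 and $\rho\in(0,1)$, one can compute, in time $\mathrm{poly}(n,m,1/\rho)$, rational points $\hat x\in U$ and $\hat y\in V$ for the clients and sites such that*

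$$\big|c(\hat x,\hat y)-r_x-\lambda\big(\theta_y-b_0(x,y)\big)\big|\le\lambda\rho.\tag{7}$$

*Here $\lambda\ge1/\mathrm{poly}(n,m,1/\rho)$, and $r_x$ depends only on the client. The numbers $\theta_y$ have their prescribed values at top sites and are at most $-\Gamma$ elsewhere.*

**Proof of Lemma 4.** Let $(\bar x,\bar y)$ be the nondegenerate point, and put $J=-\nabla^2_{xy}c(\bar x,\bar y)$. Let $Q$ be an orthogonal matrix whose first two rows are $\xi$ and $\eta$. When $d=2$, choose these vectors to violate (1).

Nondegeneracy and the failure of (1) are open conditions. Since $J$ is invertible, a perturbation of $\bar x$ makes $\nabla_yc(\bar x,\bar y)$ nonzero. After a further perturbation, and a change of sign of $\eta$ if needed, we may assume that $\bar x,\bar y,Q$ are rational and that

$$\kappa_1=\nabla_yc(\bar x,\bar y)\cdot J^{-1}\eta>0.$$

These choices, and all constants below, depend only on $c$.

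*Normal form.* We use the cost-exponential coordinates of [5], normalized as

$$X=QJ^{-\top}\big(\nabla_yc(\bar x,\bar y)-\nabla_yc(\hat x,\bar y)\big),\qquad Y=Q\big(\nabla_xc(\bar x,\bar y)-\nabla_xc(\bar x,\hat y)\big).$$

Their Jacobians at $\bar x$ and $\bar y$ are $Q$ and $QJ$. In these coordinates, let

$$k(Y)=c(\bar x,\hat y),\qquad b(X,Y)=c(\hat x,\bar y)+c(\bar x,\hat y)-c(\hat x,\hat y)-c(\bar x,\bar y).$$

We have $b(X,0)=b(0,Y)=0$. The chain rule gives $\nabla_Xb(0,Y)=Y$, $\nabla_Yb(X,0)=X$ and $\partial_2k(0)=\kappa_1$. Taylor's theorem therefore yields

$$b(X,Y)=X\cdot Y+P(X,Y)+O(\|(X,Y)\|^5),\tag{8}$$

where $P$ is homogeneous of degree two in each of $X$ and $Y$.

Let $-\kappa_0$ be the coefficient of $X_1^2Y_2^2$ in $P$. The $Y_2$-axis is the curve $y_s$, and the $X_1$-axis has tangent $\xi$ at $\bar x$. The acceleration of the latter curve contributes nothing to $\partial_{X_1}^2\partial_{Y_2}^2b(0,0)$, because $\nabla_xc(\bar x,y_s)$ is affine in $s$. Hence $4\kappa_0$ equals the left side of (1). In particular, $\kappa_0>0$ when $d=2$.

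*Scaling.* Put $\kappa=\kappa_0$ if $d=2$, and $\kappa=1$ if $d\ge3$. Let $\delta$ be a sufficiently small constant multiple of $\rho/\Gamma^5$, and let $\lambda=\kappa\delta^4$. Place a client $x$ and a site $y$ at

$$X=(\delta x_1,\ \kappa\delta^3x_2,\ \delta^2x_1^2,\ 0,\dots,0),$$

$$Y=(\kappa\delta^3y_1,\ \delta y_2+\zeta_y,\ (\kappa_0-\kappa)\delta^2y_2^2,\ 0,\dots,0).$$

When $d=2$, only the first two coordinates are used. The corrections $\zeta_y=O(\delta^3\Gamma)$ are chosen below. In both cases,

$$X\cdot Y-\kappa_0X_1^2Y_2^2=\lambda b_0(x,y)+O(\delta^5\Gamma^5).$$

All coordinates are $O(\delta\Gamma)$, and every other monomial of $P$ has a factor that is $O(\delta^2\Gamma^2)$. By (8),

$$b(X,Y)=\lambda b_0(x,y)+O(\delta^5\Gamma^5).\tag{9}$$

*Site terms.* The term $k(Y)$ matters because partial transport need not fill every site. Let $k_0$ be the value of $k$ at the point $Y$ obtained from $y=(0,h)$ and $\zeta_y=0$.

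For a top site, choose $\zeta_y$ so that $k(Y)=k_0+\lambda\theta_y$. At $\zeta_y=0$, the two sides differ by $O(\delta^3\Gamma)$. Since $\partial_2k\ge\kappa_1/2$ near the origin, a solution $\zeta_y=O(\delta^3\Gamma)$ exists.

For any other site, put $\zeta_y=0$ and define $\theta_y=(k(Y)-k_0)/\lambda$. As $y_2\le h-1$,

$$\theta_y\le\frac{-\kappa_1\delta/2+O(\delta^2\Gamma^2)}{\kappa\delta^4}\le-\Gamma.$$

With $r_x=c(\hat x,\bar y)-c(\bar x,\bar y)+k_0$, we now have $c(\hat x,\hat y)=r_x+\lambda\theta_y-b(X,Y)$. Equation (9) and the choice of $\delta$ give (7) with $\rho/2$ in place of $\rho$.

*Computation.* Moving each point by at most $\delta^5$ changes the costs by $O(\delta^5)$ and preserves (7). Inverse-polynomial accuracy therefore suffices. Finite differences give the derivatives of $c$, and hence $J$ and $\kappa_0$, to any such accuracy. The coordinate maps are locally bi-Lipschitz, and $\partial_2k$ is bounded away from zero. Each $\zeta_y$ and each point can thus be found by searching a rational grid of inverse-polynomial mesh. Since $d$ is fixed, the grid has polynomial size. ∎

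**Proof of Theorem 4.** We may assume that $\varepsilon<1/e$ and that some $G_j$ is nonempty. Apply Lemmas 3 and 4 with $\rho=\varepsilon/(16N_{\rm app})$. By (7), the resulting instance satisfies

$$\Big|\frac{2N_{\rm app}}{\lambda}\phi(S)-\mathrm{cov}(S)\Big|\le4\rho N_{\rm app}=\frac\varepsilon4\qquad\text{for all }S.$$

Let $\mathrm{cov}^*\ge1$ be the optimal coverage with $K$ sets. If $\phi(S)\ge\alpha\,\mathrm{OPT}$ with $0\le\alpha\le1$, then $\mathrm{cov}(S)\ge\alpha\,\mathrm{cov}^*-\varepsilon/2$. Taking $\alpha=1-1/e+\varepsilon$ proves the first claim.

For $\alpha=1$, integrality gives $\mathrm{cov}(S)\ge\mathrm{cov}^*$. An algorithm as in the second claim, run for each $K$, would therefore approximate set cover within $C'$. ∎

**Proof of Theorem 1.** Part 2 follows from Loeper's principle and Theorem 3. Part 3 follows from Theorem 4, since every point of a standard cost is nondegenerate.

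For part 1, the sets $U,V$ are intervals and $\partial_x\partial_yc$ has constant sign. After reflecting $V$ if necessary, this sign is negative. Exchanging two oppositely ordered assignments then never increases the cost. Hence some optimal assignment sends consecutive blocks of the sorted units to the sorted sites. A dynamic program over the numbers of sites scanned, units assigned, and candidates used finds the optimum in polynomial time. ∎

## 4 Related work

**Data selection by optimal transport.** The closest work is [1], which proves submodularity and NP-hardness for general cost matrices. Chanda et al. [18] also use partial transport to obtain a submodular objective, in their case for prototype selection. These greedy guarantees do not depend on the geometry. We know of no earlier approximation scheme for planar PWC, and of no tight lower bound in fixed dimension.

**Local search.** The analysis of local search through planar exchange graphs is due to Mustafa and Ray [12] and Chan and Har-Peled [13]. Chaplick et al. [11] extended it to maximum coverage. Local search is also a PTAS for uncapacitated $k$-means in fixed dimension [14, 15]. In these coverage and clustering problems, clients can be reassigned independently. With capacities, one swap may displace clients through a long chain of full sites. Lemma 1 is the new ingredient that handles such chains.

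**Capacitated clustering.** Cohen-Addad [16] gave a PTAS for uniformly capacitated $k$-median in the plane. Cheng, Mo and Ding [17] obtain constant ratios in low dimension with $(1+\varepsilon)k$ centers, including for $k$-means with uniform hard capacities or nonuniform soft capacities. These guarantees are relative to the total cost. They do not approximate $\phi$, which can be an arbitrarily small fraction of that cost.

**Geometric hardness.** Maximum coverage has no PTAS for several geometric families, including halfspaces in $\mathbb R^4$, unless P = NP [19, 20]. Andoni, Naor and Neiman [21] embed snowflakes of finite metrics into Wasserstein space over $\mathbb R^3$ by shifting mass along chains of points. We borrow the idea of chains from them. Their chains avoid one another in the third dimension, whereas those of Lemma 3 cross in the plane.

**Regularity of optimal maps.** The MTW condition and its weak form come from [2, 3]. The maximum principle is due to Loeper [4], with a direct proof by Kim and McCann [6]. Loeper used a violation of the condition to construct discontinuous optimal maps. Theorem 4 draws a computational consequence from the same local defect.

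## 5 Examples

### 5.1 Powers of the Euclidean distance

**Proposition 1.** *Let $c(x,y)=\|x-y\|^p$ in the plane, with $p>0$ rational. For $p\in\{1,2\}$, PWC is NP-hard and has a PTAS. For every other $p$, it is NP-hard to approximate within $1-1/e+\varepsilon$.*

**Proof of Proposition 1.** We have seen that the cost is unimodal for $p=2$. For $p=1$, follow the segments from $y$ to $x$ and from $x$ to $y'$. By the triangle inequality, (2) is nonincreasing on the first segment and nondecreasing on the second. Theorem 3 applies in both cases.

For NP-hardness, we use dominating set in induced subgraphs of the integer grid [22]. Let $\mathcal D_{\rm app}=\mathcal D_{\rm cand}$ be the vertex set, and let $\mathcal D_{\rm dev}$ be one distant point. Capacities then impose no restriction. For $|S|=K$, the value $N_{\rm app}\mathcal{PW}(S)$ equals $N_{\rm app}-K$ if $S$ is dominating, and is larger by at least $\sqrt2-1$ otherwise.

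For $p\notin\{1,2\}$, divide the cost by $p$ and write $z=x-y\ne0$. Then

$$\nabla_xc=\|z\|^{p-2}z,\qquad \nabla^2_{xx}c=-\nabla^2_{xy}c=\|z\|^{p-2}\Big(I+(p-2)\frac{zz^\top}{\|z\|^2}\Big).$$

The last matrix is invertible. Put $k=1/(p-1)$ and $\xi=(1,0)$. Along the curve on which $\nabla_xc=(1,w)$, we have

$$\xi^\top\nabla_{xx}^2c\,\xi=(1+w^2)^{(1-k)/2}+(p-2)(1+w^2)^{-(1+k)/2}=:\Psi(w).$$

The second derivative of $(1+w^2)^a$ is $2a$ at $w=0$ and $a^22^a$ at $w=1$. Thus $\Psi''(0)=2-p>0$ for $p<2$, and $\Psi''(1)>0$ for $p>2$. Condition (1) fails, and Theorem 4 applies. ∎

### 5.2 Curved surfaces

**Proposition 2.** *For squared geodesic distance, PWC has a PTAS on the round two-sphere. On the hyperbolic plane, it is NP-hard to approximate within $1-1/e+\varepsilon$.*

**Proof of Proposition 2.** On the unit sphere, Loeper's principle holds globally [6, 23]: the function (2) is quasi-convex along $\gamma(t)=\exp_x((1-t)v+tv')$ whenever $\|v\|,\|v'\|\le\pi$.

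Choose $v,v'$ with images $y,y'$. If one endpoint is antipodal to $x$, choose its vector on the same ray as the other vector. Then $\gamma$ is a smooth injective arc with nonvanishing derivative. The finitely many arcs used in Theorem 2 miss some point of the sphere, so they lie in a planar chart. The proofs of Theorems 2 and 3 now apply unchanged.

At a diagonal point $(x,x)$, the left side of (1) is a negative multiple of the sectional curvature [4]. Hence (1) fails on the hyperbolic plane, and Theorem 4 applies. ∎

### 5.3 Selection from the application dataset

The experiments in [1] use the quadratic cost with $\mathcal D_{\rm cand}=\mathcal D_{\rm app}$. This restriction does not help in three dimensions, as a direct use of the chains of [21] shows.

**Proposition 3.** *For $c=\|x-y\|^2$ in $\mathbb R^3$, it is NP-hard to approximate PWC within $1-1/e+\varepsilon$ even when $\mathcal D_{\rm cand}=\mathcal D_{\rm app}$.*

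**Proof of Proposition 3.** Fix a small $\rho>0$. Duplicate the elements of a coverage instance equally often, so that $K\le\rho\,\mathrm{cov}^*$. Represent element $i$ and set $j$ by

$$T_i=\big([0,4m]\times\{4i\}\times\{0\}\big)\cup\bigcup_{j:\,i\in G_j}\big(\{4j\}\times\{4i\}\times[0,1]\big),$$

$$T'_j=\{4j\}\times[0,4n]\times\{2\}.$$

Two of these objects are at distance 1 if they represent an incidence, and at distance at least 2 otherwise.

Let $L=\lceil(4m+4n+1)/\rho\rceil$. At each of their points in $L^{-1}\mathbb Z^3$, put one development site, which is the home of $n$ clients at the same location. For each $i$, add a development site $y_i=(-1,4i,-1)$, regarded as part of $T_i$. It is the home of $n-1$ clients at $y_i$ and of one client $x_i$ at $(0,4i,0)$.

Let $\omega_y=2$ for the development sites $y_i$, and let $\omega_y=0$ for all other sites. Define $R(x,y)=c(x,y)-\omega_y$, increased by 2 when $x$ is located at some $y_i$. Then $R\ge0$, and $R$ vanishes at home.

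Decompose an assignment into paths and cycles as in Lemma 3. A path with positive saving must begin by moving some $x_i$. It saves at most 2 if it ends in $T_i$, which can happen for at most $K$ elements. It saves at most 1 if it ends in some $T'_j$ with $i\in G_j$. It saves nothing otherwise. Hence

$$N_{\rm app}\phi(S)\le\mathrm{cov}(\{j:S\cap T'_j\ne\emptyset\})+2\rho\,\mathrm{cov}^*.$$

Conversely, select one point of $T'_j$ for each set in an optimal solution. For each covered element, shift clients along consecutive sample points and across one gap of length 1. This path has $\sum R\le1+\rho$, so $N_{\rm app}\mathrm{OPT}\ge(1-\rho)\mathrm{cov}^*$.

A ratio $\alpha$ for PWC thus gives the ratio $\alpha-3\rho$ for maximum coverage. Taking $\rho=\varepsilon/6$ completes the proof. ∎

## 6 Conclusion

We determined the approximation threshold of partial Wasserstein covering for all standard costs. Unless P = NP, geometry improves on the greedy ratio exactly on the line and for planar MTW costs, and in those cases the ratio can be brought arbitrarily close to one. The positive result rests on Loeper's principle, which allows crossing reassignments to be reconnected without loss. The negative result turns any failure of that principle's underlying curvature condition into an encoding of maximum coverage.

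The main limitation is the running time. Swaps of size $O(\varepsilon^{-3})$ make the approximation scheme a theoretical result, and we have not evaluated small swaps experimentally. Two questions remain open here. The first is whether the exponent of the running time can be made independent of $\varepsilon$. The second is whether, for the planar quadratic cost, the remaining divergence $\mathcal{PW}(S)$ can be approximated within $1+\varepsilon$ with no slack in the budget.
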